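\documentclass[preprint]{elsarticle}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,stmaryrd}
\usepackage{parskip}
\usepackage{hyperref}

\journal{arXiv}
\newcommand{\ul}{\underline}
\newcommand{\wh}{\widehat}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for multigrid solvers in non-conforming
multi-patch Isogeometric Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Isogeometric Analysis, patches with non-matching spline spaces can be coupled by a
discontinuous Galerkin approach. For the resulting linear systems, Takacs has proposed a
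multigrid solver and has bounded the convergence rate of its W-cycle explicitly in the
spline degree $p$. We give a short and self-contained proof of that theorem. The main step
is to truncate a Fourier series before projecting into the spline spaces, which makes the
jumps between the patches exponentially small in $p$. The proof also yields a stronger
statement. It covers the V-cycle and any number of smoothing steps, and it replaces the
factor $p(\log p)^4$ in the original bound by $p\log p$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Isogeometric Analysis (IgA), see~\cite{Hughes:2005}, uses splines both to describe a domain
and to approximate the solution of a boundary value problem on it. Most domains of interest
consist of several patches, each with its own parameterization. If the spline spaces of
neighboring patches do not match, they can be coupled by the Symmetric Interior Penalty
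discontinuous Galerkin (SIPG) method, cf.~\cite{Arnold:1982,LT:2015}.

Since large spline degrees are attractive in IgA, the analysis of a solver should be explicit
in the degree $p$ as well as in the grid size $h$. For a single patch, Hofreither and
Takacs~\cite{HT:2017} have obtained a robust multigrid method by means of the subspace
corrected mass smoother. Takacs has extended it to conforming multi-patch discretizations
in~\cite{Takacs:2018} and to SIPG discretizations in~\cite{Takacs:MG}. The main result of
the latter paper, \cite[Theorem~4]{Takacs:MG}, concerns two-dimensional problems with full
elliptic regularity and grid levels $\ell=0,\ldots,L$. It states that the W-cycle converges
if the number of smoothing steps on level $\ell$ exceeds a constant times
\[
	2^{L-\ell}\,(1+L-\ell)^2\,p\,(\log p)^4 .
\]
The proof builds on the analysis of the conforming smoother from~\cite{Takacs:2018}, on a
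vertex estimate derived from a dyadic splitting into discrete eigenfunctions, and on the
approximation error estimate from~\cite{Takacs:2019}. The last ingredient is the hard one.
A plain patchwise projection leaves jumps on the interfaces, and the penalty term weights
them with $p^2/h$. In~\cite{Takacs:2019}, this is overcome by a mollifier that projects each
interface trace into an auxiliary spline space and extends the correction into the patches.
Its analysis takes a long chain of lemmas and produces logarithmic factors.

In the present paper, we prove the convergence theorem without any of these results. On all
patches, we first apply the same Fourier cut-off in both variables, and only then project
into the local spline space. The cut-off preserves continuity across the interfaces, and
splines reproduce the remaining frequencies up to an error of order $2^{-p}$. So the penalty
contributes the harmless factor $p^2\,4^{-p}$. No extension operators, auxiliary grids or
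$H^2$-stability estimates for spline projectors are needed. The smoother is estimated directly
from the two B-splines at the ends of a knot vector, and vertex values are estimated by
averaging over squares.

Several of our tools are known. Smoothing the traces before projecting them is the idea
of~\cite{Takacs:2019}. Tensor products of projectors that interpolate at the end points are
used in~\cite{Takacs:2018}. The univariate spline estimate, and the observation that it gives
exponential convergence in $p$ for low frequencies, are due to Sande, Manni and
Speleers~\cite{SMS:2019}. The vertex estimate is a discrete Sobolev inequality,
cf.~\cite{BPS:1986} and, for splines, \cite{ST:2020}. Our treatment of the jumps of the edge
and vertex components follows~\cite{Takacs:MG}, and the induction over the levels is that of
Braess and Hackbusch~\cite{BH:1983}. We include the proofs of all these steps.

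Section~\ref{sec:mp} fixes the model problem and the spline spaces, and
Section~\ref{sec:sipg} recalls the SIPG discretization. The solver and the convergence theorem
are presented in Section~\ref{sec:mg}. Section~\ref{sec:fin} contains some concluding remarks.
The proof is given in the Appendix.

\section{Model problem and multi-patch spline spaces}\label{sec:mp}

Let $\Omega\subset\mathbb{R}^2$ be a bounded Lipschitz domain. For $f\in L_2(\Omega)$, we
consider the \emph{Poisson problem}: find $z\in H^1_0(\Omega)$ with
\begin{equation}\label{eq:model}
	(\nabla z,\nabla v)_{L_2(\Omega)}=(f,v)_{L_2(\Omega)}
	\qquad\mbox{for all } v\in H^1_0(\Omega).
\end{equation}

\begin{assumption}\label{ass:reg}
	The solution of~\eqref{eq:model} belongs to $H^2(\Omega)$ and satisfies
	$\|z\|_{H^2(\Omega)}\le C_R\|f\|_{L_2(\Omega)}$.
\end{assumption}

This is full elliptic regularity. It is stated with the $H^2$-seminorm
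in~\cite[Assumption~3.1]{Takacs:2018}. By Friedrichs' inequality, both versions are
equivalent, and in both the constant depends only on $\Omega$.

The domain is split into non-overlapping patches $\Omega_k=G_k(\wh\Omega)$, $k=1,\ldots,K$,
where $\wh\Omega:=(0,1)^2$ and $G_k$ is a bijection between the closures. For a function $u$
on $\Omega$, we write $\wh u_k:=u\circ G_k$.

\begin{assumption}\label{ass:geo}
	The closures of two different patches are disjoint, or meet in one common vertex, or meet
	in one common edge. The two parameterizations of a common edge agree up to the reflection
	$t\mapsto1-t$. The $L_\infty$-norms of $\nabla G_k$, $\nabla^2G_k$ and $(\nabla G_k)^{-1}$
	are bounded by $C_G$.
\end{assumption}

For each patch and each of its two directions, we fix a spline degree and nested grids on
$(0,1)$ for the levels $\ell=0,\ldots,L$, as obtained by uniform refinement. All splines have
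maximum smoothness. Nothing has to match on the interfaces. As in~\cite{Takacs:MG}, one
symbol $p$ represents all degrees and one symbol $h_\ell=2^{-\ell}h_0\le1$ represents all grid
sizes on level $\ell$. We make this convention precise as follows.

\begin{assumption}\label{ass:grid}
	All spline degrees lie in $[p,C_Pp]$, where $p\ge2$. The lengths of all knot spans on
	level $\ell$ lie in $[h_\ell/C_Q,h_\ell]$.
\end{assumption}

We write $a\lesssim b$ if $a\le c\,b$ for a constant $c$ that depends only on $C_R$, $C_G$,
$C_P$ and $C_Q$.

The space $V_\ell$ consists of all functions $u$ that vanish on $\partial\Omega$ and for which
each $\wh u_k$ is a tensor-product spline of level $\ell$. These functions may jump between
the patches. We have $V_0\subset\cdots\subset V_L$, and we use the patchwise tensor-product
B-splines as bases.

Throughout, $\|\cdot\|$ is the $L_2$-norm on $(0,1)$, $\wh\Omega$ or $\Omega$, depending on
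the argument. The $H^1$- and $H^2$-seminorms are $|\cdot|_1$ and $|\cdot|_2$; on $\Omega$,
they are taken patchwise. Superscripts $x$ and $y$ indicate the variable in which a univariate
operator acts.

\section{SIPG discretization}\label{sec:sipg}

Let $\Gamma$ be the union of the interfaces. On the interface between $\Omega_k$ and
$\Omega_l$ with $k<l$, let $\nn$ be the unit normal pointing out of $\Omega_k$, let
$\jump{u}:=u|_{\Omega_k}-u|_{\Omega_l}$, and let
$\{u\}:=\frac12(u|_{\Omega_k}+u|_{\Omega_l})$. With $(\cdot,\cdot)_\Gamma$ denoting the scalar
product of $L_2(\Gamma)$, we define
\begin{align*}
	(u,v)_Q&:=\sum_{k=1}^K(\nabla u,\nabla v)_{L_2(\Omega_k)}+\rho\,(\jump{u},\jump{v})_\Gamma,
	\qquad \rho:=\frac{\sigma p^2}{h_L},\\
	(u,v)_A&:=(u,v)_Q-(\jump{u},\{\nabla v\}\cdot\nn)_\Gamma
		-(\jump{v},\{\nabla u\}\cdot\nn)_\Gamma .
\end{align*}
There is a constant $\sigma_0\ge1$ such that, for $\sigma\ge\sigma_0$,
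\begin{equation}\label{eq:equiv}
	\|u\|_Q^2\lesssim(u,u)_A\lesssim\|u\|_Q^2\qquad\mbox{for all }u\in V_L,
\end{equation}
see~\cite[Theorem~8]{Takacs:2019}; the short proof is recalled after Lemma~\ref{lem:trace}.
From now on, $\sigma\ge1$ is any value for which~\eqref{eq:equiv} holds. The discrete problem
is to find $u_L\in V_L$ with $(u_L,v)_A=(f,v)_{L_2(\Omega)}$ for all $v\in V_L$.

Following~\cite{GK:2003,Takacs:MG}, the same bilinear form is used on all levels. Its matrix
on $V_\ell$ is denoted by $A_\ell$. In terms of the grid size of level $\ell$, the penalty
parameter reads
\[
	\rho=\frac{\kappa_\ell\,p^2}{h_\ell}\qquad\mbox{with}\qquad\kappa_\ell:=2^{L-\ell}\sigma .
\]

\section{Multigrid with subspace corrected mass smoother}\label{sec:mg}

We recall the solver from~\cite{Takacs:MG}. The basis of $V_\ell$ is partitioned into
\emph{pieces} $T$: the patch interiors, the interfaces and the vertices. A vertex collects the
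basis functions of all adjacent patches that do not vanish there. An interface collects the
other basis functions, from both sides, whose trace on it is non-zero. The remaining basis
functions belong to the interior of their patch. Accordingly, each $u\in V_\ell$ splits
uniquely as $u=\sum_Tu_T$. The smoother is the block-diagonal matrix $L_\ell$ given by
\begin{equation}\label{eq:Ldef}
	\|u\|_{L_\ell}^2:=\tau^{-1}\sum_T\|u_T\|_{L_{\ell,T}}^2,
\end{equation}
where $\tau>0$ is a damping parameter and functions are identified with their coefficient
vectors. Interfaces and vertices are solved for exactly, i.e.,
$\|u_T\|_{L_{\ell,T}}:=\|u_T\|_A$.

On the interiors, the subspace corrected mass smoother is used. For each direction, let
$\widetilde\Pi$ be the $L_2$-orthogonal projector onto those splines $g\in H^1_0(0,1)$ whose
derivatives of odd order below the degree vanish at $0$ and $1$. If $T$ is the interior of
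$\Omega_k$ and $w:=u_T\circ G_k$, then
\begin{equation}\label{eq:scms}
	\|u_T\|_{L_{\ell,T}}^2:=\|w\|^2+\sum_{\xi\in\{x,y\}}
	\Big(\delta^{-1}h_\ell^{-2}\|\widetilde\Pi^\xi w\|^2
		+\|\partial_\xi(I-\widetilde\Pi^\xi)w\|^2\Big),
\end{equation}
where $\delta>0$ is a scaling parameter. Splitting $w$ into its four $L_2$-orthogonal
components turns~\eqref{eq:scms} into the four blocks of~\cite[Section~4.2]{HT:2017}. The
analysis below uses only the bounds~\eqref{eq:interior}. So it also applies if even
derivatives are used in place of odd ones, if the term $\|w\|^2$ is dropped, or if some
interiors are solved for exactly.

A cycle on level $\ell\ge1$ consists of $\nu_\ell$ steps
$\ul u\gets\ul u+L_\ell^{-1}(\ul f-A_\ell\ul u)$, then $\mu$ coarse-grid corrections, and then
$\nu_\ell$ further smoothing steps. Each correction applies one cycle on level $\ell-1$ to the
restricted residual, and level $0$ is solved exactly. The grid transfers are the canonical
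embedding and its transpose. The choices $\mu=1$ and $\mu=2$ give the V-cycle and the W-cycle.
With $S_\ell:=I-L_\ell^{-1}A_\ell$ and the $A$-orthogonal projector
$P_{\ell-1}:V_\ell\to V_{\ell-1}$, the error is propagated by
\begin{equation}\label{eq:W}
	W_0=0,\qquad
	W_\ell=S_\ell^{\nu_\ell}\,(I-P_{\ell-1}+W_{\ell-1}^\mu P_{\ell-1})\,S_\ell^{\nu_\ell}.
\end{equation}

\begin{theorem}\label{thrm:converg}
	Let Assumptions~\ref{ass:reg}, \ref{ass:geo} and~\ref{ass:grid} hold. There are positive
	constants $\tau^*$, $\delta^*$ and $\theta$, independent of $K$, $h_0$, $L$, $p$ and
	$\sigma$, such that the following is true. For all $\tau\in(0,\tau^*)$,
	$\delta\in(0,\delta^*)$ and $\nu_\ell\ge1$, both the V-cycle and the W-cycle satisfy
	\[
		\|W_L\|_A\le\max_{1\le\ell\le L}\frac{\nu_\ell^*}{\nu_\ell^*+\nu_\ell},
		\qquad\mbox{where}\qquad
		\nu_\ell^*:=\kappa_\ell\,p\,\log(\kappa_\ell p)\;
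		\frac{\tau^*}{\tau}\;\frac{\delta^*}{\delta}\;\theta .
	\]
\end{theorem}

The proof can be found in the Appendix.

\begin{remark}
	In~\cite{Takacs:MG}, $\sigma$ is treated as a constant. Then, since $p\ge2$, the term
	$\kappa_\ell\,p\log(\kappa_\ell p)$ is at most a constant times
	$2^{L-\ell}(1+L-\ell)\,p\log p$. After enlarging $\theta$, we may therefore replace
	$\nu_\ell^*$ by
	\[
		2^{L-\ell}\,(1+L-\ell)^2\,p\,(\log p)^4\;
		\frac{\tau^*}{\tau}\;\frac{\delta^*}{\delta}\;\theta .
	\]
	For $\nu_\ell>\nu_\ell^*$, the W-cycle then converges with a rate of at most
	$\max_\ell\nu_\ell^*/\nu_\ell$. This is the statement of~\cite[Theorem~4]{Takacs:MG}.
\end{remark}

\begin{remark}
	The hybrid smoother from~\cite{Takacs:MG} adds a forward Gauss-Seidel sweep at the start of
	each cycle and a backward sweep at its end. This multiplies $W_\ell$ in~\eqref{eq:W} from
	the right by an operator of $A$-norm at most one, and from the left by its $A$-adjoint. The
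	induction hypothesis~\eqref{eq:induction} is preserved by this, so
	Theorem~\ref{thrm:converg} also holds for the hybrid smoother.
\end{remark}

\section{Conclusions and outlook}\label{sec:fin}

The convergence theory for the non-conforming multigrid solver can be derived from univariate
estimates and one duality argument. On the way, we obtain an approximation error estimate for
non-matching patches whose constant is independent of the spline degree
(Lemma~\ref{lem:approx}).

The experiments in~\cite{Takacs:MG} use only one smoothing step on each level. With conjugate
gradient acceleration, their iteration counts do not reflect the factors $p$ and $2^{L-\ell}$
that remain in Theorem~\ref{thrm:converg}. We do not close this gap, and we do not treat
three-dimensional domains or problems with less regularity.

\section*{Appendix}

We first prove estimates on the boundary of a patch, then the bounds for the smoother, then the
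approximation error estimate, and finally Theorem~\ref{thrm:converg}. We fix a level
$\ell\ge1$ and abbreviate
\[
	h:=h_\ell,\qquad\kappa:=\kappa_\ell,\qquad\eta:=\min\{1,\kappa^{1/2}h\},
	\qquad\mbox{so that}\qquad h\le\eta\le\kappa^{1/2}h .
\]
Let $\|\cdot\|_\partial$ be the norm of $L_2(\partial\wh\Omega)$. By Assumption~\ref{ass:geo},
the $L_2$-norms of a function and of its gradient, on a patch or on one of its edges, are
equivalent to the corresponding norms on the parameter domain. Moreover,
$\sum_k|\wh z_k|_2^2\lesssim\|z\|_{H^2(\Omega)}^2$. We use these facts without further mention.

We need two textbook inequalities. The first is the trace inequality
\begin{equation}\label{eq:trace}
	\|w\|_\partial^2\lesssim t^{-1}\|w\|^2+t\,|w|_1^2
	\qquad\mbox{for } w\in H^1(\wh\Omega),\ 0<t\le1 .
\end{equation}
The second follows from a Legendre expansion: polynomials $s$ of degree $r$ satisfy
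\begin{equation}\label{eq:poly}
	\|s\|_{L_\infty(0,t)}^2\le(r+1)^2\,t^{-1}\|s\|_{L_2(0,t)}^2 .
\end{equation}

\begin{lemma}\label{lem:trace}
	For $z\in H^2(\wh\Omega)$ and tensor-product splines $v$ of level $\ell$, we have
	\[
		\|\nabla(z-v)\|_\partial^2\lesssim p^2h^{-1}\big(|z-v|_1^2+h^2|z|_2^2\big).
	\]
\end{lemma}
\begin{proof}
	Restrict a first partial derivative of $z$ and of $v$ to a line normal to a side of
	$\wh\Omega$, and call the restrictions $\phi$ and $s$. On the first knot span $(0,t)$, the
	function $\phi(0)-s$ is a polynomial and $|\phi-\phi(0)|\le t^{1/2}\|\phi'\|$.
	So~\eqref{eq:poly} gives
	$(\phi-s)(0)^2\lesssim p^2h^{-1}(\|\phi-s\|^2+h^2\|\phi'\|^2)$. Now integrate along the side.
\qed\end{proof}

For $z=0$ and $\ell=L$, the lemma provides a constant $c_0$ with
\begin{equation}\label{eq:flux}
	\rho^{-1}\|\{\nabla u\}\|_\Gamma^2\le c_0\,\sigma^{-1}|u|_1^2\qquad\mbox{for all }u\in V_L .
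\end{equation}
Hence $2|(\jump{u},\{\nabla u\}\cdot\nn)_\Gamma|\le(c_0/\sigma)^{1/2}\|u\|_Q^2$, which
shows~\eqref{eq:equiv} for $\sigma\ge4c_0$.

\begin{lemma}\label{lem:vertex}
	At each corner $a$ of $\wh\Omega$, the tensor-product splines $u$ of level $\ell$ satisfy
	\[
		u(a)^2\lesssim\log(\kappa p)\,|u|_1^2+\eta^{-2}\|u\|^2 .
	\]
\end{lemma}
\begin{proof}
	Let $a=0$, let $m(t):=\int_{\wh\Omega}u(t\xx)\,d\xx$ be the mean of $u$ on $(0,t)^2$, and let
	$t_0:=h/(C_Qp^2)$. The square $(0,t_0)^2$ lies in the corner element. There,
	\eqref{eq:poly} in both variables gives $|\nabla u|\lesssim p^2h^{-1}|u|_1$. Thus
	$|u(0)-m(t_0)|\lesssim|u|_1$. Next, we integrate
	$m'(t)=t^{-3}\int_{(0,t)^2}\xx\cdot\nabla u(\xx)\,d\xx$ over $(t_0,\eta)$. Fubini's theorem
	and the Cauchy-Schwarz inequality yield
	\[
		|m(\eta)-m(t_0)|\le\int_{(0,\eta)^2}\frac{|\nabla u(x,y)|}{\max\{t_0,x,y\}}\,dx\,dy
		\le\Big(1+2\log\frac{\eta}{t_0}\Big)^{1/2}|u|_1 .
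	\]
	The claim follows from $|m(\eta)|\le\eta^{-1}\|u\|$ and $\eta/t_0\le C_Q\,\kappa^{1/2}p^2$.
\qed\end{proof}

These two lemmas suffice to bound the smoother from both sides.

\begin{lemma}\label{lem:smoother}
	There are constants $\tau^*,\delta^*>0$ such that, for $\tau\in(0,\tau^*)$,
	$\delta\in(0,\delta^*)$ and $u\in V_\ell$,
	\[
		\|u\|_A^2\le\|u\|_{L_\ell}^2\lesssim\frac{\kappa p}{\tau\delta}
		\Big(\log(\kappa p)\,\|u\|_A^2+\eta^{-2}\|u\|^2\Big).
	\]
\end{lemma}
\begin{proof}
	Let $\|w\|_*^2:=|w|_1^2+h^{-2}\|w\|^2$ and $\delta^*:=1/(12C_Q^2)$.

	\emph{The local blocks.} Splines $g$ in the range of $\widetilde\Pi$ satisfy
	$\|g'\|^2\le(\delta^*)^{-1}h^{-2}\|g\|^2$, cf.~\cite{TT:2016,SMS:2019}. Indeed, if $r$ is the
	degree, integration by parts gives $\|g^{(j)}\|^2\le\|g^{(j-1)}\|\,\|g^{(j+1)}\|$ for
	$0<j<r$. So, for $g\ne0$, we have $\|g'\|/\|g\|\le\|g^{(r)}\|/\|g^{(r-1)}\|$. This is at most
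	$\sqrt{12}\,C_Q/h$ because $g^{(r-1)}$ is piecewise linear. Applying this
	to $\partial_\xi\widetilde\Pi^\xi w$ and using the triangle inequality, we obtain
	from~\eqref{eq:scms} that
	\begin{equation}\label{eq:interior}
		|u_T|_1^2\lesssim\|u_T\|_{L_{\ell,T}}^2\lesssim\delta^{-1}\|u_T\|_*^2
		\qquad\mbox{for all interiors }T .
	\end{equation}
	Interior components have no jumps. Together with~\eqref{eq:equiv}, we thus have for all pieces
	\begin{equation}\label{eq:blocks}
		\|u_T\|_Q^2\lesssim\|u_T\|_{L_{\ell,T}}^2
		\lesssim\delta^{-1}\big(\|u_T\|_*^2+\rho\,\|\jump{u_T}\|_\Gamma^2\big).
	\end{equation}

	\emph{The lower bound.} At most nine components $u_T$ are non-zero on any patch, and at most
	three jump across any interface. Hence
	$\|u\|_A^2\lesssim\sum_T\|u_T\|_Q^2\lesssim\sum_T\|u_T\|_{L_{\ell,T}}^2$. We choose
	$1/\tau^*$ to be the overall constant in this estimate.

	\emph{The upper bound.} The only B-spline that does not vanish at $0$ is
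	$\psi_0(x)=\max\{0,1-x/t\}^r$, where $(0,t)$ is the first knot span. Let $\psi_1$ be its
	counterpart at $1$. Direct integration shows
	\[
		\|\psi_i\|^2\lesssim h/p\qquad\mbox{and}\qquad\|\psi_i'\|^2\lesssim p/h .
	\]
	Let $E_ig:=g(i)\psi_i$ for $i\in\{0,1\}$. The nine components of $w:=\wh u_k$ arise by
	applying $E_0$, $E_1$ or $I-E_0-E_1$ in each variable. So each of them is a signed sum of at
	most nine of the functions $w$, $E_i^xw$, $E_j^yw$ and $E_i^xE_j^yw$. Using~\eqref{eq:trace}
	with $t=h$ and Lemma~\ref{lem:trace} with $z=0$, we obtain
	\[
		\|E_i^xw\|_*^2\lesssim\frac ph\|w\|_\partial^2+\frac hp\|\nabla w\|_\partial^2
		\lesssim p\,\|w\|_*^2,
	\]
	and the same for $E_j^yw$. Moreover, $\|E_i^xE_j^yw\|_*^2\lesssim w(i,j)^2$. With
	$\Sigma:=\sum_k\sum_{i,j}\wh u_k(i,j)^2$, this gives
	\[
		\sum_T\|u_T\|_*^2\lesssim p\,\|u\|_*^2+\Sigma .
	\]
	We turn to the jumps. By the bound for $\|\psi_i\|$, the sum of $\|\jump{u_T}\|_\Gamma^2$
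	over all vertices $T$ is $\lesssim(h/p)\Sigma$. If $T$ is an interface with end points $a$
	and $b$, then $\jump{u_T}$ equals $\jump{u}-\jump{u_a}-\jump{u_b}$ on $T$ and vanishes on the
	other interfaces. Since $\rho h/p=\kappa p$, we conclude
	\[
		\sum_T\rho\,\|\jump{u_T}\|_\Gamma^2\lesssim\rho\,\|\jump{u}\|_\Gamma^2+\kappa p\,\Sigma .
	\]
	Now~\eqref{eq:Ldef} and~\eqref{eq:blocks} yield
	$\tau\delta\,\|u\|_{L_\ell}^2\lesssim p\,\|u\|_Q^2+p\,h^{-2}\|u\|^2+\kappa p\,\Sigma$. It
	remains to apply Lemma~\ref{lem:vertex}, $h^{-2}\le\kappa\eta^{-2}$ and~\eqref{eq:equiv}.
\qed\end{proof}

The Fourier cut-off and the spline projector are two instances of the following construction,
cf.~\cite{SMS:2019,Takacs:2018}. Distances are measured in $L_2(0,1)$.

\begin{lemma}\label{lem:1d}
	Let $Z\subset L_2(0,1)$ be a finite-dimensional space that contains the constants and
	satisfies
	\begin{equation}\label{eq:width}
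		\dist(g,Z)\le\varepsilon\,\|g'\|\qquad\mbox{for all }g\in H^1(0,1).
	\end{equation}
	For $g\in H^1(0,1)$, let $\Pi_Zg$ be the function that agrees with $g$ at $0$ and whose
	derivative is the $L_2$-orthogonal projection of $g'$ into $Z$. Then $\Pi_Zg$ agrees with $g$
	at $1$, and $\|g-\Pi_Zg\|\le\varepsilon\dist(g',Z)$.
\end{lemma}
\begin{proof}
	Let $d:=g-\Pi_Zg$. Since $d'$ is orthogonal to $Z$, we have $d(1)=d(0)=0$ and
	$\|d'\|=\dist(g',Z)$. If $D$ is a primitive of $d$, then
	$\|d\|^2=-(d',D)_{L_2(0,1)}\le\|d'\|\dist(D,Z)\le\varepsilon\,\|d'\|\,\|d\|$.
\qed\end{proof}

\emph{The spline projector.} Consider one of the grids of level $\ell-1$, and let $\mcS_j$ be
the space of splines of degree $j$ on it. By Poincar\'e's inequality on each knot span,
$\mcS_0$ satisfies~\eqref{eq:width} with $\varepsilon=2h/\pi$. Since $\Pi_{\mcS_{j-1}}$ maps
into $\mcS_j$, Lemma~\ref{lem:1d} shows by induction that every $\mcS_j$
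satisfies~\eqref{eq:width} with this $\varepsilon$, and that
$\dist(g,\mcS_j)\le\varepsilon\dist(g',\mcS_{j-1})$. Let $r\ge p$ be the degree used on this
grid, and let $\Pi:=\Pi_{\mcS_{r-1}}$. By iterating, we recover the estimate
of~\cite{SMS:2019},
\begin{equation}\label{eq:spline}
	\|g-\Pi g\|\le(2h/\pi)^{p+1}\|g^{(p+1)}\|\qquad\mbox{for all }g\in H^{p+1}(0,1).
\end{equation}

\emph{The Fourier cut-off.} Let $N:=\lfloor1/(4\eta)\rfloor$. Either $N=0$ or
$\eta=\kappa^{1/2}h$, so in both cases
\begin{equation}\label{eq:N}
	2hN\le\tfrac12\,\kappa^{-1/2}.
\end{equation}
The span $Z$ of the functions $\cos(j\pi x)$ with $0\le j\le N$ satisfies~\eqref{eq:width} with
$\varepsilon=1/(\pi(N+1))\le2\eta$. Let $F:=\Pi_Z$. This operator is the same for all patches,
and it commutes with the reflection $x\mapsto1-x$. By definition, $(Fg)'$ is a partial sum of
the cosine series of $g'$. For $g\in H^2(0,1)$, integration by parts shows that $(Fg)''$ is a
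partial sum of the sine series of $g''$. Therefore,
\begin{equation}\label{eq:bernstein}
	\|(Fg)''\|\le\|g''\|\qquad\mbox{and}\qquad
	\|(Fg)^{(j+1)}\|\le\pi N\,\|(Fg)^{(j)}\|\quad\mbox{for }j\ge1 .
\end{equation}

The next lemma is the core of the proof. For patchwise $H^2$-functions, let
\[
	\|w\|_{Q^+}^2:=\|w\|_Q^2+\rho^{-1}\|\{\nabla w\}\|_\Gamma^2 .
\]

\begin{lemma}\label{lem:approx}
	For each $z\in H^2(\Omega)\cap H^1_0(\Omega)$, there is some $v\in V_{\ell-1}$ with
	\[
		\|z-v\|_{Q^+}\lesssim\eta\,\|z\|_{H^2(\Omega)}.
	\]
\end{lemma}
\begin{proof}
	The operator $R:=\Pi F$ preserves the values at $0$ and $1$. Writing
	$g-Rg=(g-Fg)+(I-\Pi)Fg$, we obtain from Lemma~\ref{lem:1d}, \eqref{eq:width},
	\eqref{eq:bernstein} and $h\le\eta$ that
	\begin{equation}\label{eq:R}
		\|(Rg)'\|\le\|g'\|,\qquad\|g-Rg\|\lesssim\eta\,\|g'\|,\qquad
		\|(g-Rg)'\|\lesssim\eta\,\|g''\| .
	\end{equation}
	We define $v$ by $\wh v_k:=R^xR^y\wh z_k$ and omit the index $k$. The computations on a
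	single patch are carried out for polynomials $\wh z$. For these, an operator in one variable
	commutes with operators and derivatives in the other variable. The definition and the
	estimates extend to $H^2(\wh\Omega)$ by density, since the trace on a side depends
	continuously on $\wh z$ as an element of $H^1(0,1)$.

	If $g$ is the trace of $\wh z$ on a side, then $Rg$ is the trace of $\wh v$. In particular,
	$v$ vanishes on $\partial\Omega$, so $v\in V_{\ell-1}$.

	\emph{The gradients.} From~\eqref{eq:R}, we obtain
	\[
		\|\partial_x(\wh z-\wh v)\|
		\le\|\partial_x(I-R^x)\wh z\|+\|(I-R^y)\partial_x\wh z\|\lesssim\eta\,|\wh z|_2,
	\]
	and the same for $\partial_y$. Since $\rho\ge p^2/h$, Lemma~\ref{lem:trace} then gives
	$\rho^{-1}\|\nabla(\wh z-\wh v)\|_\partial^2\lesssim\eta^2|\wh z|_2^2$.

	\emph{The jumps.} Consider the side $y=0$; the other sides are analogous. Here, $(Fg)''$ is
	the trace of $w:=\partial_x^2F^x\wh z$. By~\eqref{eq:bernstein}, we have
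	\[
		\|w\|\le\|\partial_x^2\wh z\|,\qquad
		\|\partial_xw\|\le\pi N\|\partial_x^2\wh z\|,\qquad
		\|\partial_yw\|\le\pi N\|\partial_x\partial_y\wh z\| .
	\]
	As $N\le1/h$, the trace inequality~\eqref{eq:trace} with $t=h$ gives
	$\|(Fg)''\|^2\lesssim h^{-1}|\wh z|_2^2$. Now we apply~\eqref{eq:spline} to $Fg$. Using
	\eqref{eq:bernstein}, \eqref{eq:N} and $p\ge2$, we obtain
	\[
		\|Rg-Fg\|\le h^2(2hN)^{p-1}\|(Fg)''\|\le2^{1-p}\kappa^{-1/2}h^2\,\|(Fg)''\| .
	\]
	With $\rho=\kappa p^2/h$, it follows that
	\begin{equation}\label{eq:jump}
		\rho\,\|Rg-Fg\|^2\lesssim p^2\,4^{-p}\,h^2|\wh z|_2^2\le\eta^2|\wh z|_2^2 .
	\end{equation}
	By Assumption~\ref{ass:geo}, the two patches adjacent to an interface have the same trace
	$g$ up to reflection, and hence also the same $Fg$. So $\jump{z-v}=-\jump{v}$ is the
	difference of the two functions $Rg-Fg$ that belong to these patches, and~\eqref{eq:jump}
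	bounds both. Summation over all patches completes the proof.
\qed\end{proof}

We can now put the pieces together.

\begin{proof}[of Theorem~\ref{thrm:converg}]
	Let $w\in V_\ell$ and $e:=(I-P_{\ell-1})w$. Let $z$ solve~\eqref{eq:model} with $f:=e$, and
	let $v$ be as in Lemma~\ref{lem:approx}. Since neither $z$ nor $\nabla z$ jumps, patchwise
	integration by parts gives $\|e\|^2=(z,e)_A$. Using that $e$ is $A$-orthogonal to $v$, we
	obtain
	\[
		\|e\|^2=(z-v,e)_A\lesssim\|z-v\|_{Q^+}\|e\|_{Q^+}\lesssim\eta\,\|e\|\,\|e\|_A .
	\]
	The first estimate is the Cauchy-Schwarz inequality. The second one uses
	Lemma~\ref{lem:approx}, Assumption~\ref{ass:reg}, \eqref{eq:flux} and~\eqref{eq:equiv}. Thus
	$\eta^{-1}\|e\|\lesssim\|e\|_A$. For a suitable constant $\theta$, Lemma~\ref{lem:smoother}
	now shows $\|e\|_{L_\ell}^2\le2\nu_\ell^*\|e\|_A^2$. Combining this with
	$\|e\|_A^2=(e,w)_A\le\|e\|_{L_\ell}\|L_\ell^{-1}A_\ell w\|_{L_\ell}$ yields
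	\begin{equation}\label{eq:key}
		\|(I-P_{\ell-1})w\|_A^2\le2\nu_\ell^*\,\|L_\ell^{-1}A_\ell w\|_{L_\ell}^2
		=2\nu_\ell^*\,((I-S_\ell)w,w)_A .
	\end{equation}

	The rest is the argument of~\cite{BH:1983}. Let
	$q:=\max_\ell\nu_\ell^*/(\nu_\ell^*+\nu_\ell)<1$, so that $(1-q)\nu_\ell^*\le q\nu_\ell$ on
	all levels. The operators $W_\ell$ are $A$-self-adjoint, and we claim
	\begin{equation}\label{eq:induction}
		0\le(W_\ell u,u)_A\le q\,\|u\|_A^2\qquad\mbox{for all }u\in V_\ell .
	\end{equation}
	This is trivial for $\ell=0$. If it holds for $W_{\ell-1}$, then it also holds for
	$W_{\ell-1}^\mu$. With $w:=S_\ell^{\nu_\ell}u$, we obtain from~\eqref{eq:W}
	and~\eqref{eq:key} that
	\begin{align*}
		0\le(W_\ell u,u)_A
		&\le\|(I-P_{\ell-1})w\|_A^2+q\,\|P_{\ell-1}w\|_A^2\\
		&=(1-q)\,\|(I-P_{\ell-1})w\|_A^2+q\,\|w\|_A^2\\
		&\le q\,\big((I+2\nu_\ell(I-S_\ell))\,S_\ell^{2\nu_\ell}u,\,u\big)_A .
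	\end{align*}
	The operator $S_\ell$ is $A$-self-adjoint, and its spectrum lies in $[0,1]$ by the lower
	bound in Lemma~\ref{lem:smoother}. For $s\in[0,1]$, Bernoulli's inequality gives
	\[
		(1+2\nu_\ell(1-s))\,s^{2\nu_\ell}\le((2-s)s)^{2\nu_\ell}\le1 .
	\]
	This proves~\eqref{eq:induction}, and hence $\|W_L\|_A\le q$.
\qed\end{proof}

\begin{thebibliography}{99}

\bibitem{Arnold:1982}
D.~N. Arnold, \emph{An interior penalty finite element method with discontinuous elements},
SIAM J. Numer. Anal. \textbf{19} (1982), 742--760.

\bibitem{BH:1983}
D.~Braess and W.~Hackbusch, \emph{A new convergence proof for the multigrid method including
the V-cycle}, SIAM J. Numer. Anal. \textbf{20} (1983), 967--975.

\bibitem{BPS:1986}
J.~H. Bramble, J.~E. Pasciak, and A.~H. Schatz, \emph{The construction of preconditioners for
elliptic problems by substructuring.~I}, Math. Comp. \textbf{47} (1986), 103--134.

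\bibitem{GK:2003}
J.~Gopalakrishnan and G.~Kanschat, \emph{A multilevel discontinuous Galerkin method},
Numer. Math. \textbf{95} (2003), 527--550.

\bibitem{HT:2017}
C.~Hofreither and S.~Takacs, \emph{Robust multigrid for isogeometric analysis based on stable
splittings of spline spaces}, SIAM J. Numer. Anal. \textbf{55} (2017), 2004--2024.
arXiv:1607.05035.

\bibitem{Hughes:2005}
T.~J.~R. Hughes, J.~A. Cottrell, and Y.~Bazilevs, \emph{Isogeometric analysis: CAD, finite
elements, NURBS, exact geometry and mesh refinement}, Comput. Methods Appl. Mech. Engrg.
\textbf{194} (2005), 4135--4195.

\bibitem{LT:2015}
U.~Langer and I.~Toulopoulos, \emph{Analysis of multipatch discontinuous Galerkin IgA
approximations to elliptic boundary value problems}, Comput. Vis. Sci. \textbf{17} (2015),
217--233.

\bibitem{SMS:2019}
E.~Sande, C.~Manni, and H.~Speleers, \emph{Sharp error estimates for spline approximation:
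explicit constants, $n$-widths, and eigenfunction convergence}, Math. Models Methods Appl. Sci.
\textbf{29} (2019), 1175--1205. arXiv:1810.13418.

\bibitem{ST:2020}
R.~Schneckenleitner and S.~Takacs, \emph{Condition number bounds for IETI-DP methods that are
explicit in $h$ and $p$}, Math. Models Methods Appl. Sci. \textbf{30} (2020), 2067--2103.
arXiv:1912.07909.

\bibitem{Takacs:2018}
S.~Takacs, \emph{Robust approximation error estimates and multigrid solvers for isogeometric
multi-patch discretizations}, Math. Models Methods Appl. Sci. \textbf{28} (2018), 1899--1928.
arXiv:1709.05375.

\bibitem{Takacs:2019}
S.~Takacs, \emph{A quasi-robust discretization error estimate for discontinuous Galerkin
Isogeometric Analysis}, arXiv:1901.03263, 2019. We refer to this preprint; see also
\emph{Discretization error estimates for discontinuous Galerkin Isogeometric Analysis},
Appl. Anal. \textbf{102} (2023), 1439--1462.

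\bibitem{Takacs:MG}
S.~Takacs, \emph{Fast multigrid solvers for conforming and non-conforming multi-patch
Isogeometric Analysis}, arXiv:1902.01818, 2019.

\bibitem{TT:2016}
S.~Takacs and T.~Takacs, \emph{Approximation error estimates and inverse inequalities for
B-splines of maximum smoothness}, Math. Models Methods Appl. Sci. \textbf{26} (2016),
1411--1445.

\end{thebibliography}

\end{document}
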